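# Decidability Limits for Timed Simulation Distances over Transition Durations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatterjee and Prabhu approximate, to within any additive error, three simulation distances between timed automata: the maximal, the eventual maximal, and the average mismatch of global event times. They remark that their framework also applies, with simple algorithms, to mismatches in the *durations* of individual transitions. We determine how far approximation can be improved in this second setting, for automata with bounded clocks and rational constants. Whether the maximal duration distance is at most a fixed rational $\delta\ge 0$ is decidable if $\delta=0$, or if each automaton has one clock. For every $\delta>0$ it is undecidable as soon as either automaton has a second clock. For the eventual maximal and the average duration distances, even equality to zero is undecidable, with six clocks in total. These two distances therefore cannot be approximated within any multiplicative factor, whereas the maximal one can be approximated within every factor greater than one.

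## 1 Introduction

A simulation distance measures how closely a specification $A_s$ can follow the timing of an implementation $A_r$. It is the value of a game in which player 2 chooses transitions of $A_r$ and player 1 answers with transitions of $A_s$. Chatterjee and Prabhu [CP12] aggregate the timing mismatches of a play by their supremum, their limit superior, or their long-run average, and they discard Zeno behaviour of the implementation. Their main theorem approximates the resulting distances on timed automata.

A mismatch can be measured between the global times of two transitions, or between their durations. The work in [CP12] treats global times, which it regards as the more challenging case, and notes that simple algorithms handle durations. For approximation this is correct, since one only has to solve standard games on region graphs. One might then expect the duration distances to be exactly computable.

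We show that they are not. A bound on a global mismatch relates two time stamps, as a clock guard does. A bound on a duration mismatch relates four, and this is enough to do arithmetic. We illustrate with two examples.

*Example 1 (Durations and Global Times).* Let $A_r$ take a transition every 3 time units and $A_s$ every 4, with the same observations. The $n$-th transitions are $n$ time units apart, so the global distances are infinite. All three duration distances equal 1. ∎

*Example 2 (A Clock That Adds).* Suppose that durations must be matched to within a large integer $\Delta$. Let a clock $y$ of $A_s$ have value $d\in[0,1]$. Give $A_s$ an edge with guard $y\ge\Delta+2$, leading to a location from which it can imitate everything. Player 1 can take this edge exactly when player 2 waits at least $2-d$. If player 2 wants her own clock to grow, she therefore waits just under $2-d$. If this situation occurs $k$ times, these delays add almost $2k-kd$ to her clock. Thus $d$ has been multiplied by $k$, although each guard compares one clock with an integer. ∎

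**Our Contributions.** All results concern duration mismatches, and automata with bounded clocks.

- We prove that comparing the maximal distance with a fixed positive threshold is $\Pi^0_1$-complete with three clocks in total, whichever automaton has two of them. The same holds for the eventual maximal distance. Only non-strict guards are needed (Theorem 1).
- We prove that equality to zero is $\Pi^0_1$-complete for the eventual maximal and the average distances, with two clocks in $A_r$ and four in $A_s$ (Theorem 2).
- We decide all remaining cases for the maximal distance: one clock in each automaton, or threshold zero (Theorems 3 and 4).
- We conclude that, of the three distances, only the maximal one admits approximation with relative error. We also show that a true upper bound on it need not have a semialgebraic simulation relation as a witness.

**Related Work.** Exact timed bisimulation and simulation are decidable [Cer92, TAKB96]. The maximal global distance was introduced and approximated in [HMP05], and a linear-time counterpart is studied in [Ros19]. Apart from the Zeno condition, the maximal duration distance is the point-wise simulation distance of [TFL10], with durations as weights. A tolerance on individual delays also appears in [BLM+11]. We know of no earlier work that settles the exact threshold problem for this distance.

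The closest lower bounds concern weighted timed games. There the value problem is undecidable even on a class where values can be approximated [BJM15], and it is undecidable with two clocks [GOVW25]. From this line of work we take the encoding of counters as prime exponents of one real number, the pattern in which one player guesses and the other challenges [BBR05, BBM06], and the use of a further exponent to count steps [BJM15, GOVW25]. Those reductions do arithmetic with a cost variable, and the reduction in [BD00] uses additive guards. Neither is available here. Our escape edges are a timed form of defender's forcing [JS08]. Our treatment of arbitrarily small perturbations in Section 5 is related in spirit to [BMS12].

## 2 Quantitative Simulation Functions over Durations

In this section we define the three distances and record what the method of [CP12] gives for them.

**Timed Automata.** A timed automaton [AD94] has finitely many locations, each with an observation, and a finite nonempty set of clocks. An edge has a guard and a set of clocks to reset. Guards are Boolean combinations of comparisons of a clock with a rational constant. Invariants are conjunctions of upper bounds, and as in [CP12, Section 6.2] they bound every clock. All clocks start at 0.

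A *transition of duration* $t\ge0$ is a delay of $t$ followed by an edge. A state is *live* if some trajectory from it is time-divergent. We assume that every state has a transition and that the initial state is live.

**Simulation Games.** Let $A_r$ and $A_s$ have the same initial observation. In round $n$, player 2 (she) takes a transition of $A_r$ of duration $t_n$. Then player 1 (he) takes a transition of $A_s$ of duration $t'_n$. The *mismatch* is $m_n=|t_n-t'_n|$. Player 1 *answers within* $\delta$ if the new observations agree and $m_n\le\delta$.

**Definition 1 (Duration Distances).** A play has payoff 0 if $\sum_n t_n<\infty$. Otherwise, it has payoff $\infty$ if the observations ever differ. The remaining plays have the three payoffs
$$\sup_n m_n,\qquad \limsup_{n\to\infty} m_n,\qquad \limsup_{n\to\infty}\frac1n\sum_{i<n}m_i .$$
Taking the infimum over player-1 strategies of the supremum over player-2 strategies gives $\mathcal S_{\rm Max}$, $\mathcal S_{\rm Lim}$ and $\mathcal S_{\rm Avg}$, respectively. ∎

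These are the functions of [CP12] with durations in place of global times. Clearly $\mathcal S_{\rm Avg}\le\mathcal S_{\rm Lim}\le\mathcal S_{\rm Max}$. A move to a non-live state yields payoff 0, so from now on we let player 2 move only to live states. The live states form a computable union of regions [AD94].

The first item below spells out the remark of [CP12] on durations.

**Proposition 1.** *The following assertions hold.*

1. *For each of the three distances, one can decide whether it is finite, and if so compute it to within any given positive additive error.*
2. *If $\mathcal S_{\rm Max}>\delta$, then for some $N$ and $\varepsilon>0$ player 1 cannot guarantee to answer the first $N$ rounds within $\delta+\varepsilon$.*

*Proof.* Multiply all constants by a large integer $\beta$ that makes them integers. This multiplies the distances by $\beta$. Following [CP12, Sections 6.2 and 6.4], record in each automaton the fractional part of global time, and the number of *ticks* (integer instants) crossed by the last transition. Region equivalence on the enlarged system is a time-abstract bisimulation of finite index that preserves observations and tick counts. Time diverges iff infinitely many tick counts are positive.

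A tick count differs from the duration by less than 1. So replacing $m_n$ by the absolute difference of the tick counts changes each value by at most 2, and gives a finite game. If player 1 cannot match observations forever, all distances are infinite. Otherwise we confine him to the states from which he can. The three values are then found by solving safety games, games with a disjunction of two coBüchi objectives, and limit-average games with a coBüchi disjunction. All of these are solvable [CP12, Theorem 1]. This proves the first item.

In the finite game with the supremum payoff, player 2 can force the value within a bounded number of rounds. In the original game she thereby forces different observations, or a mismatch of at least $\mathcal S_{\rm Max}-4/\beta$. Taking $\beta$ large proves the second item. ∎

In particular, whether one of the distances is at most a given rational is a $\Pi^0_1$ (co-recursively enumerable) question.

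## 3 Scaling Games

In this section we introduce games with one real register, from which all our lower bounds are derived. They multiply by integers but never divide, which lets us implement them with few clocks.

**Rules, Moves and Errors.** A *scaling game* has finitely many states, one of them initial, and finitely many *rules* $(s,p,c,q,T)$. Here $s$ is a state, $T$ is a nonempty set of states, and $p,c,q$ are integers with
$$0\le p\le q,\qquad 1\le q\le30,\qquad c\in\{0,1\},\qquad pc=0.$$

In the *opening move*, player 2 announces $\eta\in[0,1]$ and player 1 picks a register value $d\in[0,1]$. The *error* of this move is $|d-\eta|$.

In a later move from state $s$ and value $d$, player 2 picks a rule $(s,p,c,q,T)$. Player 1 then picks a state $s'\in T$ and a value $d'\in[0,1]$. The error is
$$\max\{0,\ pd+c-d',\ d'-qd\}.$$
The game ends in a state that has no rule.

We call $(p,c,q)=(k,0,k)$ *multiplication by $k$*. A finite choice by either player can be expressed with multiplications by 1.

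**Lemma 1.** *From a deterministic two-counter machine $M$, started with both counters zero, one can construct a scaling game with the following properties.*

1. *If $M$ does not halt, player 1 has a strategy under which all errors are 0. Under this strategy every play with $\eta>0$ is finite.*
2. *If $M$ halts, there are $\gamma>0$ and $\eta>0$ such that player 2, announcing $\eta$, can force an error greater than $\gamma$.*

*Proof.* By inserting an increment and a decrement before each instruction, we may assume that an infinite run of $M$ has infinitely many increments. Counter values $a,b$ and a *budget* $n$ are encoded by
$$d=\frac1{2^a\,3^b\,30^n}.$$
The three exponents are determined by $d$, even among integers of either sign.

For nonempty $P\subseteq\{2,3,30\}$, the *audit of $P$* is the following subgame. Player 1 repeatedly chooses between multiplying by an element of $P$, and ending the game with a rule having $(p,c,q)=(0,1,1)$. That last rule can be played without error iff $d=1$. So from $d>0$, he can avoid errors in the audit iff $1/d$ is a product of elements of $P$.

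The game begins with a rule having $(p,c,q)=(1,0,30)$. Player 2 then either demands the audit of $\{30\}$ or starts $M$. Instructions for the first counter are translated as follows.

- *Increment.* Player 1 either multiplies by 15 and continues, or declares the budget exhausted and enters the audit of $\{2,3\}$.
- *Zero test with decrement.* Player 1 chooses a branch. In the zero branch, player 2 may demand the audit of $\{3,30\}$. In the other branch the register is multiplied by 2, and she may then demand the audit of $\{2,3,30\}$. If she demands no audit, the machine continues.

For the second counter, the multipliers are 10 and 3, and the zero branch uses the audit of $\{2,30\}$. The halting instruction multiplies by 2 forever.

Suppose that $M$ does not halt. Player 1 opens with $d=\eta$. If $\eta>0$, he next picks a number $30^{-n}\in[\eta,30\eta]$ with $n\ge0$. He follows the run of $M$, and declares exhaustion at the first increment that finds the budget at 0. He can finish every audit without error, and the play is finite. If $\eta=0$, he keeps $d=0$, follows the run of $M$, and never ends an audit.

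Suppose that $M$ halts after $n$ steps, and let $\eta=2\cdot30^{-n-1}$. Consider play without errors. The only power of 30 in $[\eta,30\eta]$ is $30^{-n}$, so any other choice fails the first audit. With this choice, the budget is positive before every increment. By uniqueness of the exponents, a declaration of exhaustion or a wrong branch fails its audit. Correct choices lead to the halting instruction. The register stays in $[\eta,1]$, so it can be doubled only a bounded number of times. Hence, for some $N$, player 1 cannot avoid errors during the opening and $N$ further moves.

It remains to bound the error away from 0. Put $V_0=0$ and
$$V_{j+1}(s,d)=\max_{\text{rules of }s}\ \min_{s',d'}\ \max\{\text{error},\,V_j(s',d')\},$$
with value 0 if $s$ has no rule. By induction each $V_j$ is continuous in $d$, so the minima are attained. Therefore, for the initial state $s_0$, the number $\min_d\max\{|d-\eta|,V_N(s_0,d)\}$ is positive. We take $\gamma$ to be half of it. ∎

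## 4 Lower Bounds on Timed Automata

In this section we implement scaling games by pairs of timed automata. Subsections 4.1–4.3 treat positive thresholds with three clocks. Subsection 4.4 treats threshold zero.

### 4.1 The Common Framework

Fix $\Delta=1000$.

**Labels and Gadgets.** We put labels on edges. To return to observations, split the locations so that each one displays the label by which it was entered.

For each rule, both automata contain a *gadget*, which is a finite tree of *steps*. Each step has its own label and one edge in $A_r$. Player 2 chooses at the branchings, and she chooses the next gadget. In $A_s$, a step may have *ordinary* edges, which continue the gadget, and an *escape* edge. The location of $A_s$ records the state of the scaling game.

Escape edges lead to a location $\top$. A label that is not expected at a location of $A_s$ has an unguarded edge to $\top$. This applies in particular when player 2 starts a rule that does not belong to the recorded state. The location $\top$ has unguarded loops for all these labels, and all edges into $\top$ reset all clocks. On unguarded edges into $\top$, player 1 can simply copy the delay of player 2.

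There is one further label, *restart*. From every location of either automaton, including $\top$, an unguarded restart edge leads to the initial location and resets all clocks.

The invariants bound the clocks of $A_r$ by $10\Delta$ and those of $A_s$ by $20\Delta$. In the gadgets, the clocks of $A_r$ stay below $5\Delta$, and so do those of $A_s$ under the strategies we give to player 1. The invariants therefore never obstruct these strategies.

**Comparisons.** Let $x$ be a clock of $A_r$ and $y$ a clock of $A_s$. Let $a,b$ be integers, with $x\le a$ at the start of the round. A *comparison* is a single step whose only edge in $A_s$ leads to $\top$. It has one of two forms.

| Guard in $A_r$ | Guard in $A_s$ | Inequality checked at the start of the round |
|---|---|---|
| $x=a$ | $y\ge b+\Delta$ | $x-a\le y-b$ |
| $x=a+\Delta$ | $y\le b$ | $y-b\le x-a$ |

If the inequality holds, player 1 answers the delay $t$ by $t+\Delta$ in the first form, and by $t-\Delta\ge0$ in the second. If it fails by more than $\varepsilon$, he cannot answer within $\Delta+\varepsilon$.

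**Definition 2.** A pair of automata *implements* a scaling game if the following hold.

- **(C)** If player 1 can avoid all errors, then he can answer every round within $\Delta$.
- **(S)** If player 2 can force an error greater than $\gamma>0$, and $\varepsilon=\min\{\gamma,1\}/1000$, then she can force a round that is not answered within $\Delta+\varepsilon$. We then say that she *wins*. ∎

To prove (S), we assume that player 1 answers within $\Delta+\varepsilon$. We show that, in the opening and in each gadget, player 2 either wins or obtains a move of the scaling game with error at most $400\varepsilon<\gamma$. She then wins by following her strategy in the scaling game.

### 4.2 One Clock in the Implementation, Two in the Specification

Let $A_r$ have the clock $x$ and $A_s$ the clocks $y_1,y_2$. We say that $A_s$ *holds* $d$ if $(y_1,y_2)=(d,0)$. Inside rule gadgets, every guard of $A_r$ includes $x\le\Delta$, and ordinary edges of $A_s$ have delay at most 2. Ordinary answers are thus always within $\Delta$.

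**Charges.** A step with *charge* $a-y_i$ has an escape edge with guard $y_i\ge\Delta+a$. The charge is evaluated at the start of the round, and it will always be at least 1. We use two facts.

- If the delay $t$ of player 2 is at least the charge, player 1 can escape with delay $t+\Delta$.
- If $t$ is the charge minus $2\varepsilon$, he cannot escape within $\Delta+\varepsilon$.

A *verdict with bound $G$* is a step taken when $y_2=0$. It has the guard $G\le x\le\Delta$ in $A_r$, the charge $1-y_2=1$, and no ordinary edge.

**Turns.** A *turn* consists of two steps. The first ordinary edge has guard $y_1=2$ and resets $y_1$. The second has guard $y_2=2$ and resets $y_2$. For $d,v\in[0,1]$, a turn acts as
$$(d+v,\,v)\ \longrightarrow\ (0,\,2-d)\ \longrightarrow\ (d,\,0).$$
A *plus turn* has the charges $2-y_2$ and $4-y_2$, which total $4+d-v$. A *minus turn*, used only with $v=0$, has the charge $2-y_1$ on both steps, for a total of $4-d$.

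**The Opening.** The first step has guard $x\le1$ in $A_r$. In $A_s$ it has guard $y_1\le1$ and resets $y_2$. Now $x=\eta$, and $A_s$ holds some $d$. Player 2 may check $x\le y_1$ or $y_1\le x$ by a comparison, or start a rule.

**The Gadget for a Rule $(s,p,c,q,T)$.** It starts with $A_s$ holding $d$.

1. Perform a turn without charges, and reset $x$ on its second step.
2. Perform $q$ minus turns.
3. Perform a step with charge $1-y_2=1$. Its ordinary edge has guard $y_2\le1$ and no reset. If player 1 waits $v$, then $(y_1,y_2)=(d+v,v)$.
4. Player 2 chooses one of two branches.
   - (a) Perform $p+q$ plus turns, and then a verdict with bound $G_a=4p+8q+2-c$.
   - (b) Perform a step with charge $2-y_2=2-v$. Its ordinary edges have guard $y_2\le1$, reset $y_1$, and select $s'\in T$. Exchange the names of $y_1$ and $y_2$; the location records the current naming. Now $A_s$ holds some $d'\in[v,1]$. Perform two plus turns. Player 2 then either starts the next rule or plays a verdict with bound $G_b=4q+12$.

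**Lemma 2.** *This pair of automata implements the scaling game.*

*Proof.* The comparisons in the opening accept $d=\eta$, and let player 2 win if $|d-\eta|>\varepsilon$.

In a rule gadget, add up the charges after the reset of $x$, including that of the verdict. In the two branches the totals are
$$q(4-d)+1+\big((p+q)(4+d)-v\big)+1\;=\;G_a+(pd+c-v),$$
$$q(4-d)+1+(2-v)+2(4+d')+1\;=\;G_b+(2d'-v-qd).$$
Each total is less than $\Delta$ and comes from at most 182 steps.

(C) Player 1 escapes as soon as a delay reaches its charge. Otherwise he takes both $v$ and $d'$ to be the value prescribed by his error-free strategy. Then each total is at most its bound. At a verdict, all earlier delays were below their charges, so player 2 can meet her guard only by waiting at least the last charge. Player 1 then escapes.

(S) Player 2 waits 0 in uncharged steps, and the charge minus $2\varepsilon$ in charged steps. Player 1 can never escape, and $x$ falls short of the total by at most $364\varepsilon$. If $pd+c-v>364\varepsilon$, she chooses branch (a) and wins at the verdict. Otherwise she chooses branch (b), where she wins if $2d'-v-qd>364\varepsilon$. In the remaining case,
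$$pd+c-364\varepsilon\ \le\ v\ \le\ d'\ \le\ 2d'-v\ \le\ qd+364\varepsilon ,$$
so the error is at most $364\varepsilon$. ∎

### 4.3 Two Clocks in the Implementation, One in the Specification

Let $A_r$ have the clocks $x_1,x_2$ and $A_s$ the clock $y$. The register is now kept in the difference $x_2-y$, which player 1 can alter in every round. Player 2 therefore records a lower and an upper estimate of the old value, and checks the new value against these. In this subsection, ordinary edges have no guard and no reset unless we say otherwise.

**Sum Checks.** Suppose that one clock of $A_r$ is 0 and the other is $a+w$, where $a$ is a known integer and $w\in[0,3]$. We show how to check $y+kw\le g$ for integers $g,k$ with $|k|\le30$.

A *short flip* waits until the second of these clocks equals $a+3$, and resets it. A *long flip* does the same at $a+3+\Delta$. Both produce a state of the same form, with the clocks exchanged and with $3-w$ in place of $w$. The least delay that answers a short flip within $\Delta$ is 0. For a long flip it is $3-w$. Thus a short flip followed by a long one adds at least $w$ to $y$, and the opposite order adds at least $3-w$.

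If $k\ge0$, perform $k$ pairs of the first kind and put $g'=g$. If $k<0$, perform $|k|$ pairs of the second kind and put $g'=g+3|k|$. Finish with a short flip whose only edge in $A_s$ has guard $y\le g'$ and leads to $\top$.

If $y+kw\le g$ on entry, player 1 passes by using the least delays. If $y+kw>g+30\varepsilon$, player 2 wins, since he can save at most $\varepsilon$ on each long flip.

**The Opening.** A pair of states *stores* the real number $e$ if
$$\Delta\le x_2\le\Delta+3\qquad\text{and}\qquad e=x_2-y-\Delta+1 .$$
The first step has guard $\Delta+1\le x_2\le\Delta+2$ in $A_r$ and guard $y=2$ in $A_s$. Its mismatch is at most $\Delta$. Afterwards the pair stores a number $\eta\in[0,1]$ chosen by player 2.

**The Gadget for a Rule $(s,p,c,q,T)$.** It starts from a pair storing $e$, with the following four steps.

| Step | Guard in $A_r$ | Reset in $A_r$ | Ordinary edge | Escape guard |
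|---|---|---|---|---|
| 1 | $2\Delta+3\le x_2\le2\Delta+6$ | $x_1$ | no effect | $y\ge2\Delta+5$ |
| 2 | $x_2=3\Delta+6$ | $x_2$ | no effect | none |
| 3 | $\Delta\le x_2\le\Delta+3$ | none | resets $y$ | $y\le8$ |
| 4 | $x_2\le\Delta+3$ | none | selects $s'\in T$ | none |

Write $x_2=2\Delta+4+\ell$ after step 1, and $x_2=\Delta+1+u$ after step 3. Player 2 may increase $u$ in step 4, and we keep the name $u$ for the result. We always have $\ell,u\in[-1,2]$. After step 4, the pair stores $e'=2+u-y$, and $x_1-x_2=\Delta+2-\ell$.

Player 2 now starts the next rule, or demands one of three checks.

- *Range check.* She checks $e'\le1$ or $e'\ge0$. These are comparisons of $x_2$ with $y$, using $a=\Delta+3$, and $b=3$ or $b=4$ respectively.
- *Lower check, for $p\ell+c\le e'$.* One step has guard $x_2=2\Delta+3$ and resets $x_2$. Then $x_1=3\Delta+3+w$ with $w=2-\ell$. The sum check $y-pw\le4-2p-c$ follows.
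- *Upper check, for $e'\le qu$.* It has three parts.
  - (i) A step has guard $x_2\le\Delta+3$ and resets $x_1$. This may increase $u$ once more.
  - (ii) A step has guard $\Delta+3\le x_2\le\Delta+6$ and escape guard $y\ge2\Delta+5$. Write $x_2=\Delta+4+r$ after it, so that $r\in[-1,2]$.
  - (iii) Player 2 may check $x_2+1\le y$ by a comparison. Alternatively, she takes a step with guard $x_2=\Delta+6$ that resets $x_2$. Then $x_1=3+w$ with $w=2-u$, and the sum check $y+qw\le\Delta+5+2q$ follows.

**Lemma 3.** *This pair of automata implements the scaling game.*

*Proof.* In steps 1–3 every delay $t$ of player 2 is at least $\Delta$. If player 1 always answers by $t-\Delta$, then $y$ successively reaches
$$5+\ell-e,\qquad 7-e,\qquad 8+u-e. \tag{1}$$
If instead he answers step 1 by $t+\Delta$, then $y$ reaches
$$2\Delta+5+\ell-e. \tag{2}$$

(C) Let $e=d$ be the register value, and let $d'$ be the value prescribed by the error-free strategy. By (1) and (2), player 1 can escape unless $\ell<d<u$. In that case he waits $2+u-d'\in[0,4]$ in step 4, so that $e'=d'$. He passes the range check.

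In the lower check, he answers the delay $\Delta+2-u$ by $2-u$, which gives $y=4-d'$. The sum check then reads $p\ell+c\le d'$. This holds because $\ell<d$.

In the upper check, he answers (i) by $t+\Delta$, which gives $y=x_2+1-d'$. Answering (ii) by $t+\Delta$ would give
$$y=2\Delta+5+r-e'. \tag{3}$$
So he escapes if $r\ge d'$. Otherwise he answers (ii) by $t+d'$, which gives $y=x_2+1=\Delta+5+r$. This passes the comparison in (iii). In the other branch of (iii) he waits 0, and the sum check reads $r\le qu$. This holds because $r<d'\le qd<qu$.

(S) We maintain $e\in[-\varepsilon,1+\varepsilon]$, and take the register value $d$ to be the nearest point of $[0,1]$. Player 2 chooses $\ell=e-2\varepsilon$ and $u=e+4\varepsilon$, and never increases $u$. The extra tolerance lets player 1 exceed (2) by at most $\varepsilon$, and undercut the last value of (1) by at most $3\varepsilon$. Neither escape is possible. After step 4 we have the following cases.

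1. If $e'\notin[-\varepsilon,1+\varepsilon]$, she wins the range check.
2. If $p\ell+c-e'>31\varepsilon$, she wins the lower check, since its sum check starts with $y\ge4-e'-\varepsilon$.
3. Suppose that $e'\in[-\varepsilon,1+\varepsilon]$ and $e'-qu>34\varepsilon$. She demands the upper check and picks $r=e'-3\varepsilon$. Player 1 can exceed (3) by at most $2\varepsilon$, so he cannot escape. If $y<x_2+1-\varepsilon$ after (ii), she wins the comparison. Otherwise the inequality of the sum check fails by at least $r-\varepsilon-qu>30\varepsilon$, and she wins there.

If none of these cases applies, then
$$pe+c-91\varepsilon\ \le\ e'\ \le\ qe+154\varepsilon .$$
Replacing $e$ and $e'$ by their nearest points in $[0,1]$ costs at most $31\varepsilon$ more. The error is thus at most $185\varepsilon$. ∎

The two constructions give our first result.

**Theorem 1.** *Deciding whether $\mathcal S_{\rm Max}\le1000$ is $\Pi^0_1$-complete for automata with bounded clocks, integer constants and non-strict guards, in each of the following cases:*

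1. *$A_r$ has one clock and $A_s$ has two;*
2. *$A_r$ has two clocks and $A_s$ has one.*

*The same holds for $\mathcal S_{\rm Lim}$. If rational constants are allowed, 1000 can be replaced by any fixed positive rational.*

*Proof.* Membership follows from Proposition 1. Non-halting of two-counter machines is $\Pi^0_1$-complete [Min67]. Given $M$, apply Lemma 1, and then Lemma 2 or Lemma 3.

If $M$ does not halt, (C) gives $\mathcal S_{\rm Lim}\le\mathcal S_{\rm Max}\le\Delta$. If $M$ halts, player 2 uses (S) to force a round that is not answered within $\Delta+\varepsilon$. She then restarts after one time unit, and repeats this forever. The play is time-divergent, so $\mathcal S_{\rm Max}\ge\mathcal S_{\rm Lim}\ge\Delta+\varepsilon$. Rescaling the constants gives the last assertion. ∎

### 4.4 Threshold Zero for Eventual Maximal and Average Mismatches

For $\mathcal S_{\rm Lim}$ and $\mathcal S_{\rm Avg}$, finitely many mismatches cost nothing. We play the scaling game in a finite prefix, and turn an error into a mismatch that recurs forever.

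We keep the conventions on labels and $\top$, but remove the restart edges. Instead, from every location $A_r$ may *quit* to a sink, by an unguarded edge that resets its clocks. The label of this edge is never expected by $A_s$. The two clocks of $A_r$ are bounded by 2, and the four clocks of $A_s$ by 10. Clocks that are not in use are reset at every step.

**The Final Loop.** Suppose that $A_r$ holds $w$ and $A_s$ holds $z$, in the sense of Subsection 4.2. In the *final loop*, both automata perform turns forever, without escapes. Their delays are $2-w,w,2-w,\dots$ and $2-z,z,2-z,\dots$. Time diverges, and both payoffs equal $|w-z|$.

**Length Tests.** We say that $A_s$ *remembers* an instant of its own run if one of its clocks was last reset then. Let it remember the endpoints of two intervals $I$ and $J$, each of length at most 1 and within the last 2 time units. The two endpoints of an interval use different clocks. Let both clocks of $A_r$ be 0. The *test* $|J|\le|I|$ consists of two steps, followed by the final loop.

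1. In $A_r$, the guard is $1\le x_1\le2$ and $x_1$ is reset. Write the delay as $2-w$. Player 1 selects $I$ or $J$, waits until the clock of its left endpoint equals 2, and resets that clock.
2. In $A_r$, the guard is $x_2=2$ and $x_2$ is reset. Player 1 resets the clock of the right endpoint. If he selected $I$, the guard is that this clock is at most 2. If he selected $J$, the guard is that it is at least 2 and that the left clock is at most 1.

Now $A_r$ holds $w\in[0,1]$. The automaton $A_s$ holds a number $z\in[0,|I|]\cup[|J|,1]$, chosen by player 1 after seeing $w$. If $|J|\le|I|$, he obtains payoff 0. Otherwise player 2 takes $w$ to be the midpoint of the gap, and obtains at least $(|J|-|I|)/2$.

**The Opening.** In $A_r$, the first step has guard $0<x_1\le1$ and resets $x_2$. In $A_s$, it has guard $y_1\le1$ and resets $y_2$. The automata now hold $\eta>0$ and $d$. Player 2 may enter the final loop or start a rule.

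**The Gadget for a Rule $(s,p,c,q,T)$.** The register value $d$ is the length of a remembered interval $K$ that ends at the current instant. The gadget has $q$ steps. In $A_r$ they are unguarded and reset both clocks.

In $A_s$, the $q$ delays form consecutive intervals $K_1,\dots,K_q$. Guards on the clock of the right endpoint of $K$ keep their total length at most 1, and require it to be at least $c$ on the last step. The last step also selects $s'\in T$.

After step $i$, player 2 may demand the test $|K_i|\le|K|$. If $i\le p$, she may instead demand $|K|\le|K_i|$. If she demands no test, the next gadget uses $K_1\cup\dots\cup K_q$ in place of $K$. Only the endpoints of $K$ and of the latest $K_i$ must be remembered, so four clocks suffice. The location records their roles.

**Theorem 2.** *Deciding whether $\mathcal S_{\rm Lim}=0$, and deciding whether $\mathcal S_{\rm Avg}=0$, are both $\Pi^0_1$-complete when $A_r$ has two bounded clocks and $A_s$ has four.*

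*Proof.* Membership follows from Proposition 1. For hardness, apply the construction to the game of Lemma 1.

Suppose that $M$ does not halt. Player 1 follows his error-free strategy. He splits each new value into $q$ parts from $[0,d]$, the first $p$ of which equal $d$. Then every test holds. Since $\eta>0$, the scaling game ends. Every play therefore reaches $\top$ or a final loop with $w=z$, and only finitely many mismatches are nonzero. Both distances are 0.

Suppose that $M$ halts. Player 2 follows her strategy from Lemma 1. She enters the final loop if $|d-\eta|>\gamma$, and demands any test that fails by more than $\gamma/30$. If a gadget offers no such test, the new value satisfies $pd-\gamma\le d'\le qd+\gamma$ and $d'\ge c$. As $pc=0$, its error is at most $\gamma$. By Lemma 1, this cannot go on throughout the play. Hence $\mathcal S_{\rm Lim}\ge\mathcal S_{\rm Avg}\ge\gamma/60$. ∎

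## 5 The Decidability Boundary

In this section we show that, for the maximal distance, Theorem 1 needs both the third clock and the positive threshold. The infimum defining $\mathcal S_{\rm Max}$ need not be attained, so we must handle all tolerances $\delta+\varepsilon$ at once. We do this by playing with infinitesimals.

### 5.1 Simulation Games with Infinitesimal Slack

Rescale so that $\delta$ and all constants are integers.

**Rays.** Let $\mathbb G=\{a+b\iota: a,b\in\mathbb R\}$, ordered lexicographically, so that $\iota$ is a positive infinitesimal. Put $\operatorname{st}(a+b\iota)=a$.

A *ray* is a set $\{z: z\bowtie n\}$ or $\{z:\operatorname{st}(z)\bowtie n\}$, where $n\in\mathbb Z$ and ${\bowtie}\in\{<,\le,\ge,>\}$. Rays of the second form are *coarse*. Complements and negatives of rays are rays. The sumset of two downward rays is a downward ray, and it is coarse if either summand is.

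For finitely many downward rays $D_i$ and upward rays $U_j$, we have the elimination rule
$$\exists t\ \Big(\bigwedge_i t+a_i\in D_i\ \wedge\ \bigwedge_j t+b_j\in U_j\Big)\iff\bigwedge_{i,j}\ a_i-b_j\in D_i-U_j. \tag{4}$$
It holds because the upper bounds on $t$ are nested, and so are the lower bounds. We call the $a_i$ and $b_j$ *offsets*.

**The Extended Game.** This is the simulation game with clock values and delays in $\mathbb G$. Guards, invariants and liveness are given by the same formulas as over $\mathbb R$. Player 1 must match observations and keep $\operatorname{st}|t-t'|\le\delta$. Let $W_N$ be the set of state pairs from which he can do so for $N$ rounds.

A set of pairs of clock valuations is *simple* if it is a finite Boolean combination of conditions stating that a clock, or a difference of two clocks, lies in a ray. When $\delta=0$, we allow only coarse rays for differences between clocks of different automata.

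**Lemma 4.** *Suppose that $\delta=0$, or that each automaton has one clock. Then every $W_N$ is simple at every pair of locations.*

*Proof.* We use induction on $N$. Guards, invariants and liveness conditions are simple, and substituting 0 for clocks preserves simplicity. Write $x$ and $y$ for the valuations of $A_r$ and $A_s$. For each edge of $A_r$, the pairs from which that edge defeats player 1 are described by
$$\exists t\ge0\ \Big(x+t\in g\ \wedge\ \neg\exists t'\ge0\ \big(\operatorname{st}|t-t'|\le\delta\ \wedge\ (x+t,y+t')\in W\big)\Big), \tag{5}$$
with $g$ and $W$ simple. It suffices to show that (5) is simple. We put $W$ in disjunctive normal form and eliminate $t'$ by (4). We then negate, return to disjunctive normal form, and eliminate $t$.

*Case $\delta=0$.* Since $\operatorname{st}(t-t')=0$, coarse conditions on $(x_i+t)-(y_j+t')$ do not depend on $t$ or $t'$. The offsets of $t'$ are $0$, the $y_j$, and $-t$, the last with coarse rays only. After eliminating $t'$, the offsets of $t$ are $0$, the $x_i$, and the $y_j$, the last with coarse rays only. Eliminating $t$ gives a simple set.

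*Case $\delta>0$, one clock each.* The offsets of $t'$ are $0$, $-t$, $y$ and $y-x-t$. We split (5) according to the size of $t$.

If $\operatorname{st}(t)>\delta$, then $t'\ge0$ follows from the tolerance, and we drop the offset 0. Eliminating $t'$ leaves conditions on $x+t$, $y+t$ and $x-y$. The offsets of $t$ are then $0,x,y$, and eliminating $t$ gives a simple set.

If $\operatorname{st}(t)\le\delta$, then the lower bound $\operatorname{st}(t'-t)\ge-\delta$ follows from $t'\ge0$, and we drop it. Eliminating $t'$ leaves conditions on
$$t,\qquad x+t,\qquad y,\qquad x-y,\qquad y+t,\qquad x-y+t.$$
A condition on $y+t$ arises only from the upper bound $\operatorname{st}(t'-t)\le\delta$ paired with a lower bound on $t'+y$. A condition on $x-y+t$ arises only from an upper bound on $t'+y-x-t$ paired with $t'\ge0$. Both conditions bound $t$ from below, so after negation they bound it from above.

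Hence the lower bounds on $t$ have offsets in $\{0,x\}$, and the upper bounds have offsets in $\{0,x,y,x-y\}$. Up to sign, the differences in (4) are $0$, $x$, $y$ and $x-y$. The result is again simple. ∎

**Theorem 3.** *For automata with bounded clocks and a rational $\delta\ge0$, it is decidable whether $\mathcal S_{\rm Max}\le\delta$, provided that $\delta=0$ or that each automaton has one clock.*

*Proof.* As the clocks are bounded, the conditions defining simple sets divide the state pairs into finitely many classes. Let $N_0$ be a computable bound on their number. The sets $W_N$ decrease, and each determines the next. By Lemma 4, $W_N=W_{N_0}$ for all $N\ge N_0$.

Let $\varphi_N(\tau)$ be the first-order formula over $(+,<,0,1)$ which says that player 1 can answer the first $N$ rounds within $\tau$. We claim that
$$\mathcal S_{\rm Max}\le\delta\iff\mathbb R\models\forall\varepsilon>0\ \ \varphi_{N_0}(\delta+\varepsilon).$$
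Nontrivial divisible ordered abelian groups have effective quantifier elimination [Mar02, Section 3.1]. So the right side is decidable, and $\mathbb R$ and $\mathbb G$ satisfy the same sentences.

Every finite play through live states extends to a time-divergent play. This gives the implication from left to right.

Conversely, suppose that the sentence holds in $\mathbb R$. Then it holds in $\mathbb G$, where we take $\varepsilon=\iota$. The initial pair thus lies in $W_{N_0}$, and hence in every $W_N$. For rational $\varepsilon>0$, the condition $\operatorname{st}|t-t'|\le\delta$ implies $|t-t'|\le\delta+\varepsilon$. So $\varphi_N(\delta+\varepsilon)$ holds in $\mathbb G$, and therefore in $\mathbb R$, for all $N$ and all rational $\varepsilon>0$. The second item of Proposition 1 gives $\mathcal S_{\rm Max}\le\delta$. ∎

### 5.2 Final Results

Unused clocks can be added to either automaton. Theorems 1 and 3 therefore give the full classification for the maximal distance.

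**Theorem 4.** *Fix $k_r,k_s\ge1$ and a rational $\delta\ge0$. Consider automata $A_r$ and $A_s$ with rational constants and with $k_r$ and $k_s$ bounded clocks. Whether $\mathcal S_{\rm Max}\le\delta$ is decidable if $\delta=0$ or $k_r=k_s=1$, and is $\Pi^0_1$-complete otherwise.* ∎

We can now say when the additive error of Proposition 1 can be made relative.

**Corollary 1.** *For automata with bounded clocks, $\mathcal S_{\rm Max}$ can be computed within any given rational factor greater than 1. No algorithm computes $\mathcal S_{\rm Lim}$ or $\mathcal S_{\rm Avg}$ within a finite factor, even one that depends on the input.*

*Proof.* Decide whether $\mathcal S_{\rm Max}$ is 0 or $\infty$, by Theorem 3 and Proposition 1. If it is neither, refine the additive approximation until the error is small compared with the estimate. For the other two distances, a rational estimate within a finite factor is 0 exactly when the distance is 0. This would contradict Theorem 2. ∎

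Finally we consider witnesses. A *$\delta$-simulation* is a relation between states in which, from every related pair, each transition of $A_r$ has an answer within $\delta$ that leads to a related pair.

**Corollary 2.** *In both three-clock cases of Theorem 1, it is undecidable whether a $1000$-simulation relates the initial states. In both cases there are automata for which such a relation exists, but no such relation is semialgebraic.*

*Proof.* By (C) and (S), the automata built from $M$ have such a relation iff $M$ does not halt. For each bound on the number and degrees of the defining polynomials, the existence of a semialgebraic relation of this kind is a first-order sentence over the real field, and is thus decidable [Tar51]. If a semialgebraic relation existed whenever $M$ does not halt, trying all bounds would make non-halting recursively enumerable. ∎

## 6 Concluding Remarks

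For duration mismatches, the additive approximation given by the method of [CP12] cannot be made exact for any of the three distances. It can be made relative only for the maximal distance. For that distance, we have located the boundary of decidability in terms of both the clocks and the threshold.

We have not settled the eventual maximal and average threshold problems with one clock in each automaton, and we do not claim that six clocks are necessary in Theorem 2. Our lower bounds rely on the tolerance being renewed in every round, so they make no claim about the global-time distances.
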